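# Limits of the $\mathscr W$-Property; Regularization of Extended Vertical and Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $\mathbf P_0$-matrices form the closure of the class of $\mathbf P$-matrices. We determine the corresponding closure for tuples $\{M_0,\dots,M_k\}$ of real square matrices with the column $\mathscr W$-property. A tuple belongs to it if and only if, after common row operations and a common column permutation, it is block triangular and each diagonal block is a left multiple, possibly singular, of a tuple with the column $\mathscr W_0$-property. This corrects and extends a perturbation theorem of Sznajder and Gowda. Every tuple in the closure acquires the $\mathscr W$-property under a perturbation that is quadratic in $\varepsilon$, while for a certain pair of $6\times6$ matrices in the closure no linear perturbation works. For every fixed $k\ge1$, deciding whether a rational tuple belongs to the closure is hard for the existential theory of the reals, even when $[M_0,\dots,M_k]$ has full row rank.

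## 1. INTRODUCTION

A real square matrix is a $\mathbf P$-matrix if its principal minors are positive, and a $\mathbf P_0$-matrix if they are nonnegative. Fiedler and Pták [4] proved that $M$ is a $\mathbf P_0$-matrix exactly when $M+\varepsilon I$ is a $\mathbf P$-matrix for all $\varepsilon>0$. Thus the closure of the class $\mathbf P$ is obtained by relaxing its defining inequalities, and every point of the closure is reached from within along a straight line. This is the basis of regularization for the linear complementarity problem (LCP) [2].

Consider now an ordered tuple
$$\mathscr M=\{M_0,M_1,\dots,M_k\},\qquad M_i\in R^{n\times n},\quad k\ge1. \tag{1}$$
A (column) *representative* of $\mathscr M$ is a matrix whose $j$th column, for each $j$, is the $j$th column of some $M_i$. Following Sznajder and Gowda [10], $\mathscr M$ has the *column $\mathscr W$-property* if the determinants of its representatives are all positive or all negative. It has the *column $\mathscr W_0$-property* if they are all nonnegative or all nonpositive, and are not all zero. We speak briefly of $\mathscr W$-*tuples* and $\mathscr W_0$-*tuples*. For $k=1$, the second notion is due to Willson [11]. The row properties are obtained by transposing every $M_i$, and so are the row versions of all our results.

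By [10, Theorems 2 and 3], the column $\mathscr W$-property is equivalent to unique solvability of the extended horizontal LCP
$$M_0x_0=b+\sum_{i=1}^kM_ix_i,\qquad x_0\wedge x_1=0,\qquad (d_i-x_i)\wedge x_{i+1}=0\quad(1\le i<k)$$
for all $b$ and all $d_i>0$. The row $\mathscr W$-property is equivalent to unique solvability of the extended vertical LCP
$$(M_0x+b_0)\wedge\dots\wedge(M_kx+b_k)=0$$
for all $b_0,\dots,b_k$. Here $\wedge$ is the componentwise minimum. We ask for which tuples such unique solvability can be achieved by an arbitrarily small change of the matrices.

**DEFINITION 1.** A tuple $\mathscr M$ is a *$\mathscr W$-limit* if it is the limit of a sequence of $\mathscr W$-tuples. A *regularization* of $\mathscr M$ is a tuple $\mathscr M(\varepsilon)$ of matrix polynomials such that $\mathscr M(0)=\mathscr M$ and $\mathscr M(\varepsilon)$ is a $\mathscr W$-tuple for all small $\varepsilon>0$. It is *linear* (*quadratic*) if its degree is at most one (two).

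The case $M_0=I$ goes back to Ebiefung and Kostreva [3]. Theorem 14 of [10] asserts, for general $\mathscr M$, that the $\mathscr W_0$-property is equivalent to the existence of a tuple $\mathscr N$ for which $\mathscr M+\varepsilon\mathscr N$ is a $\mathscr W$-tuple for all $\varepsilon>0$. Every $\mathscr W_0$-tuple does admit such an $\mathscr N$, and this settles our question when some representative is nonsingular. The converse, however, is false. Every representative of
$$\left\{\begin{bmatrix}0&1\\0&0\end{bmatrix},\ \begin{bmatrix}0&0\\0&1\end{bmatrix}\right\}$$
is singular, yet adding $\varepsilon I$ to both matrices gives a $\mathscr W$-pair. (The coefficients of the polynomial $d(\varepsilon)$ in the proof in [10] involve the columns of $\mathscr N$ as well as those of $\mathscr M$.) Later refinements, such as the column sufficient-$\mathscr W$ property of Yadav and Palpandi [12], lie within the $\mathscr W_0$-class. We know of no earlier description of the $\mathscr W$-limits outside that class.

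In Section 3 we describe all $\mathscr W$-limits and show that each has a quadratic regularization. In Section 4 we show that the degree two cannot be lowered, even when $[M_0,\dots,M_k]$ has full row rank. In Section 5 we encode systems of polynomial equations in pairs of matrices. It follows that recognizing rational $\mathscr W$-limits is $\exists\mathbb R$-hard, and that a rational $\mathscr W$-limit need not have a rational regularization of any degree.

## 2. PRELIMINARIES

We write $G\mathscr M=\{GM_0,\dots,GM_k\}$. For $J\subseteq\{1,\dots,n\}$ with complement $\bar J$, the columns of a matrix $R$ indexed by $J$ form $R_J$, and $\mathscr M_J=\{(M_0)_J,\dots,(M_k)_J\}$. The row space of $[M_0,\dots,M_k]$ is
$$Y(\mathscr M)=\{(M_0^Tw,\dots,M_k^Tw):w\in R^n\},$$
and $\mathscr M$ has *full rank* if this space has dimension $n$. We use the following known results.

1. $\mathscr M$ is a $\mathscr W_0$-tuple if and only if $\sum_iM_iX_i$ is nonsingular for all positive diagonal matrices $X_0,\dots,X_k$ [10, Theorem 5].

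2. If $\mathscr L$ is a $\mathscr W_0$-tuple with a nonsingular representative $R$, then $\{L_0+\varepsilon R,\dots,L_k+\varepsilon R\}$ is a $\mathscr W$-tuple for all $\varepsilon>0$. This is the valid half of [10, Theorem 14]. Indeed, for any representative $R'$, the expansion of $\det(R'+\varepsilon R)$ by columns has no two terms of opposite signs, and it includes $\varepsilon^n\det R$.

3. Let $U_J$ be the span of all columns of the matrices in $\mathscr M_J$. By the defect form of Rado's theorem [8, 9], the largest rank of a representative of $\mathscr M$ is
$$\min_J\,(\dim U_J+n-|J|). \tag{2}$$

4. (Stiemke's alternative.) Let $V$ be a subspace of $R^N$ and let $\sigma\in\{1,-1\}^N$. Exactly one of the following exists: an $x\in V^\perp$ with $\sigma_lx_l>0$ for all $l$, or a nonzero $z\in V$ with $\sigma_lz_l\ge0$ for all $l$.

The classes of $\mathscr W$-tuples, $\mathscr W_0$-tuples and $\mathscr W$-limits are invariant under $\mathscr M\mapsto E\mathscr M\Pi$, where $E$ is nonsingular and $\Pi$ is a permutation matrix. We call a tuple *block triangular* if its matrices are block upper triangular for a common partition with square diagonal blocks. Each diagonal block is then a tuple of smaller order.

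**LEMMA 2.**

(a) *Every $\mathscr W_0$-tuple is a $\mathscr W$-limit, and a $\mathscr W$-limit with a nonsingular representative is a $\mathscr W_0$-tuple. If $\mathscr M$ is a $\mathscr W$-limit, then so is $G\mathscr M$ for every $G\in R^{n\times n}$.*

(b) *A block triangular tuple whose diagonal blocks are $\mathscr W$-tuples ($\mathscr W$-limits) is a $\mathscr W$-tuple ($\mathscr W$-limit).*

(c) *Let $R$ be a representative of $\mathscr M$, let $J$ be a nonempty proper index set, and consider the $|\bar J|\times n$ matrices $Q$ of full row rank with $QR_J=0$. If $\mathscr M$ is a $\mathscr W$-tuple, then so is $Q\mathscr M_{\bar J}$ for every such $Q$. If $\mathscr M$ is a $\mathscr W$-limit, then so is $Q\mathscr M_{\bar J}$ for some such $Q$.*

(d) *Let $\mathscr M$ be block triangular with two diagonal blocks, the second being a $\mathscr W_0$-tuple. Then $\mathscr M$ is a $\mathscr W$-limit if and only if its first diagonal block is one.*

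*Proof.* For (a), use result 2, the continuity of determinants, and the density of the nonsingular matrices. For (b), note that each representative determinant is a product of representative determinants of the diagonal blocks.

For (c), first let $\mathscr M$ be a $\mathscr W$-tuple. Complete $Q$ to a nonsingular matrix $E$ by adding rows on top. If a representative $R'$ agrees with $R$ on $J$, then $E[R'_J,R'_{\bar J}]$ is block triangular with a fixed leading block. Hence $\det R'$ is a fixed nonzero multiple of $\det(QR'_{\bar J})$, which gives the first assertion. For the second, make the same choice of columns in each approximating $\mathscr W$-tuple, take the corresponding matrices $Q$ with orthonormal rows, and pass to a convergent subsequence.

In (d), one direction follows from (a) and (b). For the other, let $J$ index the second block, choose $R$ with a nonsingular second diagonal block, and take $Q=[Q',Q'']$ from (c). By dimension, $\ker Q$ is the column space of $R_J$, which contains no nonzero vector of the form $(x,0)$. So $Q'$ is nonsingular. Since $Q\mathscr M_{\bar J}$ is $Q'$ times the first diagonal block, that block is a $\mathscr W$-limit. ■

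By a *completion* of $\mathscr M$ we mean a subspace that contains $Y(\mathscr M)$ and equals $Y(\mathscr L)$ for some $\mathscr W$-limit $\mathscr L$ of full rank and of the same size as $\mathscr M$. Convergence of $n$-dimensional subspaces refers to the Grassmannian, which is compact.

**LEMMA 3.** *If $\mathscr W$-tuples $\mathscr M^\nu$ converge to $\mathscr M$, then every limit point of the spaces $Y(\mathscr M^\nu)$ is a completion of $\mathscr M$. A tuple is a $\mathscr W$-limit if and only if it has a completion.*

*Proof.* Write $\mathscr M^\nu=G^\nu\mathscr L^\nu$, where $[L_0^\nu,\dots,L_k^\nu]$ has orthonormal rows. The $G^\nu$ are nonsingular and bounded, and the $\mathscr L^\nu$ are $\mathscr W$-tuples. Every subsequence has a further subsequence along which $G^\nu\to G$ and $\mathscr L^\nu\to\mathscr L$. Along it, $Y(\mathscr M^\nu)\to Y(\mathscr L)$, and this space contains $Y(G\mathscr L)=Y(\mathscr M)$. Conversely, if $Y(\mathscr L)$ is a completion, then $\mathscr M=G\mathscr L$ for some $G$, and Lemma 2(a) applies. ■

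For $k=1$, we write vectors of the row space as $(p,q)$ with $p,q\in R^n$. The next lemma shows that certain linear relations must persist in every completion. We put $\operatorname{sgn}0=0$.

**LEMMA 4.** *Let $Y$ be the row space of a pair that is a $\mathscr W$-limit.*

(a) *No $(p,q)\in Y$ satisfies $p_jq_j<0$ for all $j$.*

(b) *Let $(p^*,q^*)\in Y$. Suppose that $p_j^*q_j^*<0$ for $j\notin J$, and that exactly one of $p_j^*,q_j^*$ vanishes for each $j\in J$. Define $\varphi:Y\to R^J$ by*
$$\varphi_j(p,q)=(\operatorname{sgn}q_j^*)\,p_j+(\operatorname{sgn}p_j^*)\,q_j .$$
*If $\varphi(Y)$ contains all vectors with coordinate sum zero, then $\sum_{j\in J}\varphi_j=0$ on $Y$.*

*Proof.* The inequalities in (a) would persist for a vector $(p,q)=(A^Tw,B^Tw)$ of a nearby $\mathscr W$-pair $\{A,B\}$. Then $w\neq0$ and $w^T(A\operatorname{diag}|q|+B\operatorname{diag}|p|)=0$, contrary to result 1.

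If (b) fails, then $\varphi(Y)=R^J$, so some $y\in Y$ has $\varphi(y)<0$. For small $t>0$, the vector $(p^*,q^*)+ty$ violates (a). ■

## 3. THE CLOSURE OF THE COLUMN $\mathscr W$-PROPERTY

Let $\mathscr M\oplus I$ denote the tuple of the matrices $\operatorname{diag}(M_i,I)$, where $I$ has order $n$.

**THEOREM 5.** *The following conditions on a tuple* (1) *are equivalent:*

(a) *$\mathscr M$ is a $\mathscr W$-limit.*

(b) *For some nonsingular $E$ and permutation matrix $\Pi$, the tuple $E\mathscr M\Pi$ is block triangular, and each diagonal block has the form $G\mathscr L$ with $G$ a square matrix and $\mathscr L$ a $\mathscr W_0$-tuple.*

(c) *$\mathscr M$ has a quadratic regularization.*

(d) *$\mathscr M\oplus I$ has a linear regularization.*

*The regularizations in* (c) *and* (d) *can be chosen to be $\mathscr W$-tuples for every $\varepsilon>0$.*

*Proof.* (a) ⇒ (b): We use induction on $n$. By Lemma 3, $\mathscr M=G\mathscr L$ with $\mathscr L$ a $\mathscr W$-limit of full rank. If $\mathscr L$ has a nonsingular representative, as it must when $n=1$, then it is a $\mathscr W_0$-tuple and (b) holds with one block.

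Otherwise we split $\mathscr L$ along a minimizer of (2), as in decompositions of Dulmage–Mendelsohn type [7]. Let $J$ attain the minimum in (2) for $\mathscr L$, and let $R$ be a representative of $\mathscr L$ with
$$\operatorname{rank}R=\dim U_J+|\bar J|<n. \tag{3}$$
Then $\dim U_J<|J|$. So $J$ is nonempty, and it is proper because $\mathscr L$ has full rank. The equality in (3) forces the columns of $R_J$ to span $U_J$, and the columns of $R_{\bar J}$ to be independent modulo $U_J$.

Apply Lemma 2(c) to $\bar J$ and to $J$. We obtain matrices $Q_1$ and $Q_2$ of full row rank, with $|J|$ and $|\bar J|$ rows respectively, such that $Q_1R_{\bar J}=0$, $Q_2R_J=0$, and both $Q_1\mathscr L_J$ and $Q_2\mathscr L_{\bar J}$ are $\mathscr W$-limits. The matrix $Q_2$ vanishes on $U_J$. The kernel of $Q_1$ is exactly the column space of $R_{\bar J}$, so $Q_1$ is injective on $U_J$.

Complete $Q_2$ to a nonsingular matrix $F=\begin{bmatrix}Q_0\\Q_2\end{bmatrix}$. By the injectivity just noted, there is a square matrix $H$ with $Q_0=HQ_1$ on $U_J$. If $\Pi$ places the indices in $J$ first, then
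$$F\mathscr L\Pi=\begin{bmatrix}HQ_1\mathscr L_J&*\\0&Q_2\mathscr L_{\bar J}\end{bmatrix}.$$
Now factor $GF^{-1}=OT$ with $O$ orthogonal and $T$ upper triangular. Then $O^T\mathscr M\Pi=T(F\mathscr L\Pi)$ is block triangular, and its two diagonal blocks are $\mathscr W$-limits by Lemma 2(a). Applying the induction hypothesis to both blocks gives (b).

(b) ⇒ (c): Consider a diagonal block $G\mathscr L$. Write $G=G'\operatorname{diag}(I,0)G''$ with $G'$ and $G''$ nonsingular, and let $R$ be a nonsingular representative of $\mathscr L$. Replace $GL_i$ by
$$G'\operatorname{diag}(I,\varepsilon I)\,G''\,(L_i+\varepsilon R)\qquad(i=0,\dots,k). \tag{4}$$
By result 2, this is a $\mathscr W$-tuple for all $\varepsilon>0$. Do this in every diagonal block, keep the other blocks, and undo $E$ and $\Pi$. Lemma 2(b) gives (c).

(c) ⇒ (d): Let $M_i+\varepsilon N_i+\varepsilon^2N_i'$ be the regularization. The matrices
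$$\begin{bmatrix}M_i+\varepsilon N_i&\varepsilon I\\-\varepsilon N_i'&I\end{bmatrix}\qquad(i=0,\dots,k)$$
share their last $n$ columns. By Schur's determinantal formula, their representative determinants are those of the given regularization. (This is the usual linearization of a quadratic matrix polynomial.)

(d) ⇒ (a): Apply Lemma 2(d) to the $\mathscr W$-limit $\mathscr M\oplus I$. ■

**EXAMPLE 6.** The closure is not obtained by relaxing the determinantal inequalities. Let $n\ge2$, let $A$ be the matrix of all ones, and let $B=-A$. All representatives of $\{A,B\}$ are singular, but this pair is not a $\mathscr W$-limit, by Lemma 4(a).

More than one block may be needed in Theorem 5(b). The pair $\{\operatorname{diag}(0,1),\operatorname{diag}(0,-1)\}$ becomes strictly upper triangular after a row interchange, so it is a $\mathscr W$-limit. If it were $G\mathscr L$, the second row of $G$ would be a nonzero left null vector of $L_0+L_1$. By result 1, $\mathscr L$ could not be a $\mathscr W_0$-pair.

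**REMARK 7.** If $w^TAB^Tw\ge0$ for all $w$, then $\{A,B\}$ is a $\mathscr W$-limit and one block suffices. This follows from the classical extension argument for monotone relations [5]. On the row space we have $\|p-q\|\le\|p+q\|$, so $p+q\mapsto p-q$ extends to a linear map $K$ on $R^n$ of norm at most one. The row space of $\{I+K^T,I-K^T\}$ contains that of $\{A,B\}$, and the former is a $\mathscr W_0$-pair by [10, Theorems 8 and 11].

We end this section with a device for attaining full rank. Suppose that $[A,B]$ consists of $n-\rho$ independent rows followed by $\rho\ge1$ zero rows. Let $D$ be the $n\times\rho$ matrix $\begin{bmatrix}0\\I_\rho\end{bmatrix}$, and put
$$\hat A=\begin{bmatrix}A&D\\0&0\end{bmatrix},\qquad \hat B=\begin{bmatrix}B&0\\0&I_\rho\end{bmatrix}. \tag{5}$$
The pair $\{\hat A,\hat B\}$ has full rank. By Lemma 2(d), it is a $\mathscr W$-limit if and only if $\{A,B\}$ is one.

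## 4. LINEAR PERTURBATIONS

Formula (4) first restores the rank and then makes the determinantal inequalities strict. We now show that these two steps cannot always be carried out by one linear perturbation.

**THEOREM 8.** *For every $k\ge1$ there is an integer $\mathscr W$-limit of order $6$ that has no linear regularization. There is also one of order $10$ and of full rank.*

*Proof.* It suffices to treat $k=1$, since the second matrix can be repeated. Define $P\in R^{6\times6}$ by
$$Px=(-x_2,-x_3,-x_4,-x_5,-x_6,\ x_1)^T.$$
Its determinant is $1$ and its principal minors of orders $1$ to $5$ vanish. So $\{I,P^T\}$ is a $\mathscr W_0$-pair, with row space $\Gamma=\{(x,Px):x\in R^6\}$. Let $G$ have the rows $(1,1,\dots,1)$ and $(1,2,\dots,6)$, followed by four zero rows. Then
$$\{A,B\}=\{G,\ GP^T\}$$
is a $\mathscr W$-limit. We establish two facts.

(i) *The only completion of $\{A,B\}$ is $\Gamma$.* A completion $Y$ contains $(x,Px)$ whenever $x_i$ is an affine function of $i$. Fix $j$, and take $(p^*,q^*)=(x^*,Px^*)$ with $x_i^*=i-j$. This vector satisfies the sign conditions of Lemma 4(b) with $J=\{j-1,j\}$, read cyclically. The two functionals are $-q_{j-1}$ and $-p_j$ if $j\ge2$, and they are $q_6$ and $-p_1$ if $j=1$. At $(x,Px)$ they take the values $x_j$ and $-x_j$, and $x_j$ can be any real number. Hence $q_{j-1}=-p_j$ for $j\ge2$, and $q_6=p_1$, throughout $Y$. Thus $Y\subseteq\Gamma$, and both spaces have dimension six.

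(ii) *The row space of a $\mathscr W$-pair of order $6$ meets $\Gamma$ in dimension at most three.* Otherwise it contains a nonzero vector $(x,Px)$ with $x_2=x_4=x_6=0$. The odd entries of $Px$ then vanish. So the representative that takes its even columns from the first matrix and its odd columns from the second is singular, a contradiction.

Suppose that $\{A,B\}$ has a linear regularization. For small $\varepsilon>0$, its last four rows span a four-dimensional space independent of $\varepsilon$. By Lemma 3 and (i), its row spaces converge to $\Gamma$. So that four-dimensional space lies in $\Gamma$, contrary to (ii).

Next form the pair (5) with $\rho=4$, and suppose that $\{\hat A(\varepsilon),\hat B(\varepsilon)\}$ is a linear regularization of it. Place the first six columns of the two matrices side by side. Rows 3–6 and rows 7–10 of the result are $\varepsilon\Lambda_1$ and $\varepsilon\Lambda_2$, with constant $4\times12$ matrices $\Lambda_1$ and $\Lambda_2$.

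The last four columns of $\hat B(\varepsilon)$ are annihilated by a matrix $Q=[I_6,O(\varepsilon)]$. Lemma 2(c) therefore gives $\mathscr W$-pairs of order $6$ that converge to $\{A,B\}$ and have as their last four rows
$$\varepsilon\,(\Lambda_1+K(\varepsilon)\Lambda_2),\qquad\text{where }K(\varepsilon)\to0. \tag{6}$$
Their row spaces converge to $\Gamma$, so the rows of $\Lambda_1$ lie in $\Gamma$. Repeating the argument with the last four columns of $\hat A(\varepsilon)$ interchanges the roles of rows 3–6 and 7–10. It shows that the rows of $\Lambda_2$ lie in $\Gamma$ as well. But then the four independent rows (6) lie in $\Gamma$, again contrary to (ii). ■

We do not know whether the orders $6$ and $10$ are the least possible.

## 5. A UNIVERSALITY RESULT

Theorem 5(b) involves tuples $\mathscr L$ that are not part of the data. One might hope to replace it by a test on the signs of minors of $\mathscr M$. We show that finding these tuples is at least as hard as solving polynomial equations over the reals.

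### 5.1. The Construction

Consider a system
$$f_e(s)=g_e(s)\,h_e(s)\qquad(e=1,\dots,m),\quad s\in R^r, \tag{7}$$
where $r\ge1$ and $f_e,g_e,h_e$ are affine functions with rational coefficients. Assume that its real solution set $\Sigma$ is contained in $[-1,1]^r$. Multiplying $f_e,g_e,h_e$ by $\delta^2,\delta,\delta$ for a small rational $\delta>0$, we may suppose that $|g_e|,|h_e|<\frac12$ on this cube.

Put $v_t=(1,t)^T$ and $t_*=3r+m+4$. We form a list $c_1(s),\dots,c_N(s)$ of vectors in $R^2$, each affine in $s$. The list begins with $v_1,v_2,v_3$ and ends with $v_{t_*}$. In between there is one *group* of four vectors $c,c',c,c'$ for each $t=4,\dots,t_*-1$, in this order. Three groups are assigned to each variable $s_i$, with
$$c=(1+\tfrac12s_i)v_t,\qquad c'=(1-\tfrac12s_i)v_t. \tag{8}$$
One group is assigned to each equation, with
$$c=\begin{bmatrix}1\\t+g_e\end{bmatrix},\qquad c'=\begin{bmatrix}1+h_e\\t(1+h_e)+g_e+f_e\end{bmatrix},\qquad\text{so that }\det[c,c']=f_e-g_eh_e. \tag{9}$$
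If $s\in\Sigma$, the vectors of group $t$ have positive first entries and a common slope in $(t-\frac12,t+\frac12)$. Hence, for $s\in\Sigma$,
$$c_l(s)=\beta_lv_{\theta_l},\qquad\beta_l>0,\qquad1=\theta_1\le\theta_2\le\dots\le\theta_N=t_*. \tag{10}$$

Let $C(s)=C_0+\sum_is_iC_i$ be the $N\times2$ matrix with rows $c_l(s)^T$. Let $V\subseteq R^N$ be the space of all vectors
$$z=C_0\lambda+\sum_{i=1}^rC_i\mu_i,\qquad\lambda,\mu_1,\dots,\mu_r\in R^2. \tag{11}$$
For $1\le a<b<N$, we say that $x\in R^N$ has *type $(a,b)$* if $x_l<0$ for $a<l\le b$ and $x_l>0$ for all other $l$.

**LEMMA 9.**

(a) *If $\lambda=0$ in* (11) *and $z$ has at most two sign changes, zeros being ignored, then all $\mu_i$ vanish. The parametrization* (11) *is injective.*

(b) *$V^\perp$ contains vectors of the types $(1,b)$ for $2\le b\le N-1$, and a vector of type $(2,N-1)$.*

(c) *Let $U\subseteq V$ be a two-dimensional subspace. Suppose that, for each $a=1,\dots,N-1$, it contains a nonzero vector $z^a$ with $z^a_l\ge0$ for $l\le a$ and $z^a_l\le0$ for $l>a$. Then $U$ is the column space of $C(s)$ for some $s\in\Sigma$.*

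*Proof.* Note that $z_1,z_2,z_3,z_N$ are the values of the affine function $t\mapsto v_t^T\lambda$ at $1,2,3,t_*$.

(a): If $\lambda=0$, the entries of $z$ in a group (8) are $\gamma,-\gamma,\gamma,-\gamma$, where $\gamma=\frac12v_t^T\mu_i$. So $\gamma=0$. This holds for three values of $t$, whence $\mu_i=0$. Injectivity follows because $z_1=z_2=0$ implies $\lambda=0$.

(b): Suppose that $z\in V$ satisfies the inequalities of one of these types in the weak sense. Then $z_1,z_N\ge0$, and $z_2\le0$ or $z_3\le0$. This forces $\lambda=0$, and (a) gives $z=0$. Now apply Stiemke's alternative.

(c): By (a), the parameter $\lambda^a$ of $z^a$ is nonzero. The function $v_t^T\lambda^1$ has a root in $[1,2]$, while $v_t^T\lambda^3$ has a root in $[3,t_*]$. So $\lambda^1$ and $\lambda^3$ are independent, and $z\mapsto\lambda$ maps $U$ isomorphically onto $R^2$. Consequently $U$ is the column space of
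$$\tilde C=C_0+\sum_iC_iZ_i$$
for some $2\times2$ matrices $Z_i$, and $z^a=\tilde C\lambda^a$.

The rows of $\tilde C$ in any group still have the form $c^T,c'^T,c^T,c'^T$. Let $a$ be the position of the second of these rows. Then $c^T\lambda^a$ and $c'^T\lambda^a$ are both nonnegative and both nonpositive. Hence $\det[c,c']=0$.

In a group (8), the two vectors are $v_t\pm\frac12Z_i^Tv_t$, so $v_t$ is an eigenvector of $Z_i^T$. A $2\times2$ matrix with three pairwise independent eigenvectors is scalar. Thus $Z_i=s_iI$ for some real $s_i$, and $\tilde C=C(s)$. The groups (9) now give $s\in\Sigma$. ■

Let $n=2N-2$. For a subspace $S\subseteq R^N$, let $Y_S$ consist of the vectors $(p,q)\in R^n\times R^n$ given by
$$(p_{2l-1},q_{2l-1})=(x_l,\ u_l),\qquad(p_{2l},q_{2l})=(x_{l+1},\ u_l+\tau)\qquad(1\le l<N), \tag{12}$$
where $x\in S$, $u\in R^{N-1}$ and $\tau\in R$. Then $\dim Y_S=\dim S+N$. Since $\dim V=2r+2$, the space $Y_{V^\perp}$ has dimension $n-2r$. We define the pair $\{A,B\}$ by taking as the rows of $[A,B]$ a rational basis of $Y_{V^\perp}$, followed by $2r$ zero rows. It can be computed from (7) in polynomial time.

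**THEOREM 10.** *Put $S(s)=\ker C(s)^T$. Then $s\mapsto Y_{S(s)}$ is a bijection from $\Sigma$ onto the set of completions of $\{A,B\}$. In particular, $\{A,B\}$ is a $\mathscr W$-limit if and only if* (7) *has a real solution.*

*Proof.* The map is injective by Lemma 9(a). Let $s\in\Sigma$. The space $Y_{S(s)}$ has dimension $n$ and contains $Y_{V^\perp}$. We claim that a pair with this row space is a $\mathscr W_0$-pair. By result 1, it is enough to show that a vector (12) with $x\in S(s)$ vanishes whenever $q_j=-d_jp_j$ with $d_j>0$ for all $j$. These equations give
$$d_{2l}\,x_{l+1}=d_{2l-1}\,x_l-\tau\qquad(1\le l<N),$$
and we may assume that $\tau\ge0$.

If $\tau=0$, all the $x_l$ have the same sign. Since $\sum_l\beta_lx_l=0$ by (10), we get $x=0$ and then $u=0$.

If $\tau>0$, then $x_l\le0$ implies $x_{l+1}<0$. So there is an index $a$ with $x_l>0$ for $l<a$ and $x_l<0$ for $l>a$. From $x\in S(s)$ and (10) we obtain
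$$\sum_l\beta_l\,x_l\,(\theta_a-\theta_l)=0.$$
Every term is nonnegative, and the first or the last is positive because $\theta_1<\theta_N$. This contradiction proves the claim. Hence $Y_{S(s)}$ is a completion.

Conversely, let $Y$ be any completion. We first show that every vector of $Y$ has the form (12).

Let $2\le b\le N-1$. In (12), take $x\in V^\perp$ of type $(1,b)$, together with $\tau=0$, $u_1=u_b=0$, and $u_l=-x_l$ for the other $l$. This vector satisfies the sign conditions of Lemma 4(b) with $J=\{1,2,2b-1,2b\}$. The functionals are $q_1,-q_2,-q_{2b-1},q_{2b}$. On $Y_{V^\perp}$ their values are $u_1,-u_1-\tau,-u_b,u_b+\tau$, which range over all quadruples with sum zero. Therefore
$$q_{2b}-q_{2b-1}=q_2-q_1\quad\text{on }Y. \tag{13}$$

Next let $2\le l\le N-1$. Take vectors in $V^\perp$ of types $(1,l-1)$ and $(1,l)$ if $l\ge3$, and of types $(1,N-1)$ and $(2,N-1)$ if $l=2$. Their signs differ only at position $l$. So a suitable positive combination $x$ has $x_l=0$ and no other zero entry. Moreover, $x_{l-1}x_{l+1}<0$, and there is exactly one index $a$ with $x_ax_{a+1}<0$. In (12), put
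$$\tau=\operatorname{sgn}x_a,\qquad u_a=-\tfrac12\tau,\qquad u_j=-2\operatorname{sgn}(x_j+x_{j+1})\quad(j\ne a). \tag{14}$$
Then $p_jq_j<0$ except for $j\in J=\{2l-2,2l-1\}$. At these two indices $p_j=0$, and the two entries $q_j$ have opposite signs. Up to a common sign, the functionals of Lemma 4(b) are $p_{2l-2}$ and $-p_{2l-1}$. On $Y_{V^\perp}$ these take the values $x_l$ and $-x_l$, and the $l$th coordinate does not vanish identically on $V^\perp$, by Lemma 9(b). Hence
$$p_{2l-2}=p_{2l-1}\quad\text{on }Y. \tag{15}$$

By (13) and (15), we have $Y_{V^\perp}\subseteq Y\subseteq Y_{R^N}$. So $Y=Y_S$ for a subspace $S\supseteq V^\perp$ of dimension $N-2$.

For $1\le a<N$, no $x\in S$ can be positive in its first $a$ entries and negative in the others, since (14) would then give a vector violating Lemma 4(a). By Stiemke's alternative, $U=S^\perp$ satisfies the hypothesis of Lemma 9(c). Thus $S=S(s)$ for some $s\in\Sigma$. The last assertion of the theorem follows from Lemma 3. ■

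### 5.2. Recognition and Rationality

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to real solvability of polynomial equations with integer coefficients. It contains NP. Abrahamsen, Adamaszek and Miltzow [1, Theorem 7] proved that the following problem is $\exists\mathbb R$-complete: given equations of the forms $x=1$, $x+y=z$ and $xy=1$, decide whether they have a solution with all variables in $[\frac12,2]$.

**COROLLARY 11.** *For every fixed $k\ge1$, both of the following problems are $\exists\mathbb R$-hard for rational tuples* (1) *of full rank:*

(a) *to decide whether $\mathscr M$ is a $\mathscr W$-limit;*

(b) *to decide whether $\mathscr M$ has a linear regularization.*

*Proof.* Take an instance of the problem just quoted. For each variable $x$, add two variables $\xi,\eta$ and the equations
$$\xi=\eta^2,\qquad\xi=(x-\tfrac12)(2-x).$$
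These are solvable exactly when $x\in[\frac12,2]$, and then $|\xi|,|\eta|\le1$. Dividing all variables by $2$ gives a system (7). By Theorem 10 and the construction (5), we obtain a rational pair of full rank that is a $\mathscr W$-limit exactly when the instance is solvable. Repeating its second matrix gives a tuple $\mathscr M$ with the same property, which proves (a). For (b), pass to $\mathscr M\oplus I$, which also has full rank, and use Theorem 5. ■

**REMARK 12.** Failure of the $\mathscr W_0$-property has a short certificate: either two representative determinants have opposite signs, or $\sum_iM_i$ is singular. By Corollary 11, failure to be a $\mathscr W$-limit cannot always be certified in polynomial time unless NP = co-NP. Barring that equality, the $\mathscr W$-limits cannot be described by a list of efficiently checkable sign conditions on minors, even an exponentially long list like the one defining $\mathbf P_0$.

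In result 2, the perturbation is built from the columns of the given tuple. Our last result, in the spirit of Mnëv's universality theorem [6] and of [1, Theorem 2], shows that no rational construction of a regularization is possible in general.

**COROLLARY 13.** *For every real algebraic number $\alpha$ there is a rational pair that is a $\mathscr W$-limit and has the following property: the coefficients of each of its regularizations, of whatever degree, generate a field containing $\alpha$.*

*Proof.* Choose rationals $a<\alpha<b$ such that $\alpha$ is the only root of its minimal polynomial in $[a,b]$. Introduce a variable $x$, one variable for each required power of $x$, and variables $\xi,\eta$. Impose the equations defining the powers, the minimal polynomial equation, and
$$\xi=\eta^2,\qquad\xi=(x-a)(b-x).$$
The real solution set is finite and nonempty, and $x=\alpha$ on it. After a rational rescaling we have a system (7) for which $\Sigma\neq\varnothing$ and $\alpha\in\mathbb Q(s_1)$ for every $s\in\Sigma$. Let $\{A,B\}$ be the pair of Theorem 10.

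Consider a regularization of this pair with coefficients in a field $\mathbb F\subseteq R$. The Plücker coordinates of its row space are polynomials in $\varepsilon$ over $\mathbb F$, not all zero. Divide them by their largest common power of $\varepsilon$ and let $\varepsilon\to0$. The row spaces then converge to a subspace with Plücker coordinates in $\mathbb F$, and hence with a basis over $\mathbb F$.

By Lemma 3 and Theorem 10, this subspace is $Y_{S(s)}$ for some $s\in\Sigma$. It follows that $S(s)$ and $S(s)^\perp$ have bases over $\mathbb F$. So does the preimage of $S(s)^\perp$ under the rational injective map (11). This preimage is $\{(\lambda,s_1\lambda,\dots,s_r\lambda):\lambda\in R^2\}$. Hence $s_1\in\mathbb F$, and $\alpha\in\mathbb F$. ■

## REFERENCES

1. M. Abrahamsen, A. Adamaszek, and T. Miltzow, The art gallery problem is $\exists\mathbb R$-complete, in *Proceedings of the 50th ACM Symposium on Theory of Computing*, 2018; theorem numbers refer to arXiv:1704.06969.
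2. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic, Boston, 1992.
3. A. A. Ebiefung and M. M. Kostreva, Generalized $\mathbf P_0$- and $\mathbf Z$-matrices, *Linear Algebra Appl.* 195:165–179 (1993).
4. M. Fiedler and V. Pták, Some generalizations of positive definiteness and monotonicity, *Numer. Math.* 9:163–172 (1966).
5. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29:341–346 (1962).
6. N. E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Math. 1346, Springer-Verlag, Berlin, 1988, pp. 527–543.
7. K. Murota, *Matrices and Matroids for Systems Analysis*, Springer-Verlag, Berlin, 2000.
8. H. Perfect, A generalization of Rado's theorem on independent transversals, *Proc. Cambridge Philos. Soc.* 66:513–515 (1969).
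9. R. Rado, A theorem on independence relations, *Quart. J. Math. Oxford* 13:83–89 (1942).
10. R. Sznajder and M. S. Gowda, Generalizations of $\mathbf P_0$- and $\mathbf P$-properties; extended vertical and horizontal linear complementarity problems, *Linear Algebra Appl.* 223/224:695–715 (1995).
11. A. N. Willson, Jr., A useful generalization of the $\mathbf P_0$-matrix concept, *Numer. Math.* 17:62–70 (1971).
12. P. K. Yadav and K. Palpandi, On column sufficiency and extended horizontal linear complementarity problem, arXiv:2504.20377, 2025.
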